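\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rms}{rms}

\title{Separating vertical from horizontal transformations\\ between the slopes in scalar-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha Niyogi and Dhar test whether the transformation $g$ in the relation $\beta_1=g\circ\beta_2$ between two functional regression slopes is linear. We determine how far such a test can be extended when the time axes differ by an unknown warp, so that $\beta_1=g\circ\beta_2\circ w$. The errors are Gaussian, and the covariates are Gaussian with trigonometric eigenfunctions and eigenvalues of order $j^{-\gamma_1}$, $\gamma_1>1$. The Fourier coefficients of $\beta_2$ are bounded by $Rj^{-\gamma_2}$, $\gamma_2>1+\gamma_1/2$, and $g$ and $w$ lie in H\"older balls of a common order $r\ge5/2$. If $\gamma_2>r+1$, there is no non-constant $\beta_2$ at which linearity of $g$ is identifiable. If $\gamma_2<r+1$, then at \emph{every} non-constant $\beta_2$, even a known one, no test detects all alternatives for which $\sup|g''|$ exceeds a small multiple of
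\[
\Big(\frac{\log n}{n}\Big)^{\frac{(r-2)\theta}{2r+\gamma_1+1}},\qquad
\theta=\min\Big\{2(r+1-\gamma_2),\ \frac{2(r+2-\gamma_2)}{2r+1}\Big\}.
\]
The bound is sharp, including the logarithm. One test, which uses only the constants of the model, attains it on an explicit dense set of slopes, against all $g$ that preserve at least half the length of the range of $\beta_2$.
\end{abstract}

\section{Introduction}

\subsection{Background, Problem of Interest and Literature Review}
In scalar-on-function regression, the effect of a random curve on a scalar response is described by a slope function. For one sample, optimal rates of estimation and testing are given by Hall and Horowitz \cite{HH} and by Hilgert, Mas and Verzelen \cite{HMV}. For two samples, equality of the slopes is studied in \cite{HKR} and proportionality in \cite{XZL}. Guha Niyogi and Dhar \cite{GD} consider the more general relation $\beta_1(t)=g(\beta_2(t))$. They test linearity of $g$ by estimating the supremum of $|g''|$ over the range of $\beta_2$.

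The authors of \cite{GD} emphasize that $g$ acts vertically, which sets their problem apart from curve registration, where the transformation acts on time. Their model therefore needs the two time axes to agree exactly. In their own examples this is a strong requirement. Boys and girls reach the pubertal growth spurt at different ages, and positions along a white matter tract have to be matched from one scan to the next. This leads to the relation
\begin{equation}\label{eq:rel}
\beta_1(t)=g\big(\beta_2(w(t))\big),
\end{equation}
with an unknown smooth warp $w$. We ask whether a vertical non-linearity can still be told apart from a horizontal one, and how small it may be.

Registration has a large literature; see, e.g., \cite{KG,RL}. H\"ardle and Marron \cite{HM} compare two regression curves up to parametric transformations of both axes. Tests of equality up to a shift, and their minimax rates, are in \cite{Co,CD}. The work closest to our question is that of Chakraborty and Panaretos \cite{CP}. For random curves, they prove that amplitude and phase are identifiable when the amplitude variation has rank one, and they give counterexamples of higher rank in which smoothness of the warps does not help. It is also known that rough features of a signal carry information about its deformation \cite{AS,AZ}. We are not aware of earlier sharp rates for separating a nonparametric vertical transformation from a nonparametric horizontal one.

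\subsection{Contributions}
We use a Gaussian design with trigonometric eigenfunctions, as in the simulations of \cite{GD}. We impose the decay condition of \cite{GD,HH} on $\beta_2$, and take $g$ and $w$ to be H\"older smooth of the same order $r\ge5/2$. The conditions are listed in Section \ref{sec:model}.

A worst-case analysis over $\beta_2$ says little here, because at a smooth slope a non-linear $g$ can be cancelled exactly by a warp. The informative question is what can be achieved at the \emph{most favourable} slope. It calls for a lower bound that holds at each slope separately, and for an example that attains the bound.

The first contribution is the lower bound. If $\gamma_2>r+1$, exact cancellation occurs at every non-constant slope (Theorem \ref{thm:id}). If $\gamma_2<r+1$, no non-constant slope admits a separation rate faster than
\begin{equation}\label{eq:rate}
\rho_n=\delta_n^{(r-2)\theta},\qquad \delta_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2r+\gamma_1+1}},
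\end{equation}
where
\begin{equation}\label{eq:theta}
\theta=\begin{cases}
2(r+1-\gamma_2), & r+1-\frac1{2r}\le\gamma_2<r+1\quad\text{(Case I)},\\[4pt]
\dfrac{2(r+2-\gamma_2)}{2r+1}, & \gamma_2<r+1-\frac1{2r}\quad\text{(Case II)}
\end{cases}
\end{equation}
(Theorem \ref{thm:lower}). With aligned time axes, the rate $\delta_n^{r-2}$ is available at every non-constant Lipschitz slope (Proposition \ref{prop:aligned}). The decay condition forces $\gamma_2>3/2$, and hence $\theta<1$. An unknown warp thus costs a power of $n$ at each such slope, however small the radius of its H\"older ball.

The second contribution is the example. For $\gamma_2<r+1$, we construct a dense set of continuously differentiable slopes at which a single test attains $\rho_n$, provided that $g$ does not collapse the range of $\beta_2$ (Theorem \ref{thm:upper}). The size of this test tends to zero uniformly over all slopes and warps. So the threshold $r+1$, the two exponents and the logarithm are all exact.

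\subsection{Challenges}
The first difficulty is that we may not choose the slope in the lower bound. It can cross a level infinitely often, and its derivative can be unbounded. We show that at least half of its levels are nevertheless crossed in a controlled way. This is a quantitative version of Sard's theorem, in the spirit of \cite{Yo}, for slopes whose smoothness is controlled in mean square.

The second difficulty is ill-posedness. After a warp has cancelled $g$ on the smooth part of the slope, the residual has low-frequency components, which are the ones the data see best. We remove them with a second warp, found by Brouwer's theorem.

The third difficulty is the example. It needs landmarks that no admissible warp can create, at all scales and as closely spaced as the decay condition permits. We superpose arrays of narrow bumps, and use Rudin--Shapiro signs to keep their Fourier coefficients small.

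\subsection{Organization of the article}
Section \ref{sec:form} gives the model and the hypotheses. Section \ref{sec:method} defines the test and the favourable slopes. The results are stated in Section \ref{sec:main}, and their limits are discussed in Section \ref{sec:disc}. All proofs are in the Appendix. They do not use the theorems of \cite{GD}.

\subsection{Notation}
Functions on $[0,1]$ are extended with period one. We write $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos2\pi kt$ and $\phi_{2k+1}(t)=\sqrt2\sin2\pi kt$. The projection on $\phi_1,\dots,\phi_{2K+1}$ is $\Pi_K$. The range of a continuous $f$ is the interval $I_f$, the Lebesgue measure of a set $V$ is $|V|$, and $\osc u=\sup u-\inf u$. For $m>0$, with $k$ the largest integer strictly below $m$,
\[
[u]_m=\sup_{x\ne y}\frac{|u^{(k)}(x)-u^{(k)}(y)|}{|x-y|^{m-k}},\qquad
\|u\|_{C^m}=\sum_{i=0}^k\|u^{(i)}\|_\infty+[u]_m,
\]
and $[u]_0=\|u\|_\infty$. An interval in the subscript restricts the domain. As in \cite{GD}, ``linear'' means $g(v)=av+b$.

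\section{Formulation of the problem}\label{sec:form}

\subsection{Description of the model}\label{sec:model}
We observe two independent samples. Sample $s\in\{1,2\}$ consists of $n$ independent copies of $(X_s,Y_s)$, where
\[
Y_s=\int_0^1\beta_s(t)X_s(t)\,dt+\epsilon_s
\]
and the slopes satisfy \eqref{eq:rel}. The following conditions hold throughout, with fixed constants $C_0\ge1$ and $R,L>0$.
\begin{enumerate}[leftmargin=3.2em]
\item[(C1)] $X_s=\sum_j\lambda_{sj}^{1/2}\xi_{sj}\phi_j$, where the $\xi_{sj}$ are independent $N(0,1)$ variables, $C_0^{-1}\le j^{\gamma_1}\lambda_{sj}\le C_0$, and $\gamma_1>1$.
\item[(E1)] $\epsilon_s\sim N(0,\sigma_s^2)$ is independent of $X_s$, and $C_0^{-1}\le\sigma_s^2\le C_0$.
\item[(S1)] $\beta_2\in\sB=\{f:|\langle f,\phi_j\rangle|\le Rj^{-\gamma_2}\text{ for all }j\}$, where $\gamma_2>1+\gamma_1/2$.
\item[(G1)] $g\in\sG=\{g:\bbR\to\bbR:\ \|g'\|_{C^{r-1}}\le1+L\}$, where $r\ge5/2$.
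\item[(W1)] $w\in\sW$, the set of maps $\id+\omega$ with $\omega$ periodic, $\omega(0)=0$, $\|\omega\|_{C^r}\le L$ and $\|\omega'\|_\infty\le1/2$.
\end{enumerate}

\begin{remark}
The smoothness assumed for $g$ in \cite{GD} corresponds to $r\in(8/3,4]$. A bound on individual Fourier coefficients refers to one time axis, so we impose (S1) on $\beta_2$ only, and $\beta_1$ inherits its regularity from \eqref{eq:rel}. Since $\gamma_2>3/2$, the members of $\sB$ are absolutely continuous, and $\|f'\|_2$ is bounded over $\sB$.
\end{remark}

\subsection{Statement of the problem}
The null hypothesis says that $g$ is linear. It is the set of pairs $(\beta_1,\beta_2)$ in
\[
\Theta_0=\{(a\,f\circ w+b,\ f):\ f\in\sB,\ w\in\sW,\ |a|\le1+L,\ b\in\bbR\}.
\]
For a non-constant $f$, the alternative at $f$ is
\[
\Theta_1(f,\rho)=\Big\{(g\circ f\circ w,\ f):\ g\in\sG,\ w\in\sW,\ \sup_{I_f}|g''|\ge\rho,\ |g(I_f)|\ge|I_f|/2\Big\}.
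\]
The quantity $\sup_{I_f}|g''|$ is the one estimated in \cite{GD}. The last constraint keeps $\beta_1$ away from the constants. The risk at $f$ is
\[
\sR_n(f,\rho)=\inf_\varphi\Big\{\sup_{\Theta_0}\E\varphi+\sup_{\Theta_1(f,\rho)}\E(1-\varphi)\Big\}.
\]
The infimum runs over all tests, including those designed for this $f$.

\section{Development of methodology}\label{sec:method}
Put $p=(\gamma_1+1)/2$, so that $\delta_n^{r+p}=\sqrt{\log n/n}$. Fix an integer $N>\max(r,p)$.

\subsection{Estimation of $\beta$}
Let $K_n=\lfloor n/8\rfloor$. Regress $Y_s$ on the scores $\langle X_s,\phi_j\rangle$, $j\le2K_n+1$, by least squares. With the fitted coefficients $\widehat b_{sj}$, put $\widehat\beta_s=\sum_j\widehat b_{sj}\phi_j$. This estimator is heavily undersmoothed, and we measure its error in the weak norm
\[
\|z\|_*=\sup_{K\ge1}K^{-p}\|\Pi_Kz\|_\infty .
\]

\subsection{Formulation of test statistic}
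The statistic is the distance from the estimates to the null hypothesis:
\begin{equation}\label{eq:test}
T_n=\inf_{(\tilde\beta_1,\tilde\beta_2)\in\Theta_0}\ \max_{s=1,2}\|\widehat\beta_s-\tilde\beta_s\|_*,\qquad
\varphi_n=\mathbf 1\big(T_n>C_*\sqrt{\log n/n}\big).
\end{equation}
Here $C_*$ is the constant of Lemma \ref{lem:est}. The test depends only on $\gamma_1,\gamma_2,r,C_0,R$ and $L$.

\subsection{Construction of favourable slopes}\label{sec:slopes}
Let $\gamma_2<r+1$. Take a non-constant trigonometric polynomial $f_0$ with $|\langle f_0,\phi_j\rangle|<Rj^{-\gamma_2}$ for all $j$. Take a non-zero $\zeta\in C_c^\infty(-1,1)$ orthogonal to all polynomials of degree at most $N^2$. Let $s_0,s_1,\ldots\in\{-1,1\}$ be the Rudin--Shapiro sequence \cite{Ru}, which satisfies
\begin{equation}\label{eq:RS}
\Big|\sum_{0\le i<2^m}s_iz^i\Big|\le2^{(m+1)/2}\qquad(|z|=1,\ m\ge0).
\end{equation}
For $\alpha>0$ and a power of two $\Gamma\ge2$, define the spacings, widths and heights
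\[
h_k=\Gamma^{-k},\qquad\tau_k=(h_k/\Gamma)^{1/\theta},\qquad B_k=\alpha h_k^{1/2}\tau_k^{\gamma_2-1}.
\]
The slope is
\begin{equation}\label{eq:fstar}
f^\star=f_0+\sum_{k\ge k_0}u_k,\qquad
u_k(t)=B_k\sum_{i\in\bbZ}s_{i\bmod\Gamma^k}\ \zeta\Big(\frac{t-ih_k}{\tau_k}\Big).
\end{equation}
We choose $\alpha$ small, then $\Gamma$ large, and then $k_0$ large.

\section{Main results}\label{sec:main}

\subsection{Limits that hold at every slope}

\begin{theorem}\label{thm:id}
Let $f$ be non-constant, periodic and of class $C^{r'}$ for some $r'>r$. Then $(f,f)\in\Theta_1(f,\rho)$ for some $\rho>0$. In particular, if $\gamma_2>r+1$, then for every non-constant $f\in\sB$ there is $\rho>0$ such that $\sR_n(f,\rho)=1$ for all $n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume the conditions of Section \ref{sec:model}, and let $f\in\sB$ be non-constant.
\begin{enumerate}[(a)]
\item If $\gamma_2<r+1$, there is $c>0$, depending on $f$, such that $\sR_n(f,c\rho_n)\to1$. This remains true if $\Theta_0$ is replaced by the single pair $(f,f)$.
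\item Let $\gamma_2<r+1$ and $0<\varrho_n=o\big(n^{-(r-2)\theta/(2r+\gamma_1+1)}\big)$. For large $n$ there are pairs
\[
(g_n\circ f,f)\in\Theta_1(f,\varrho_n)\quad\text{and}\quad(f\circ w_n,f)\in\Theta_0,\qquad\|w_n-\id\|_{C^1}\to0,
\]
such that the total variation distance between the two laws of the data tends to zero.
\item If $\gamma_2=r+1$, then $\sR_n(f,n^{-\varepsilon})\to1$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The alternative in (b) has aligned time axes, as in \cite{GD}. Any test whose power against it tends to one will also report a non-linearity, with probability tending to one, when $g$ is the identity and the misalignment is asymptotically negligible.
\end{remark}

\subsection{Slopes at which the limit is attained}

\begin{theorem}\label{thm:upper}
Assume the conditions of Section \ref{sec:model}, and let $\varphi_n$ be the test \eqref{eq:test}.
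\begin{enumerate}[(a)]
\item $\sup_{\Theta_0}\E\varphi_n\to0$.
\item Let $\gamma_2<r+1$. For each $f_0$ as in Section \ref{sec:slopes}, there are $\alpha$ and $\Gamma$ such that the following holds for every sufficiently large $k_0$. The slope $f^\star$ in \eqref{eq:fstar} belongs to $\sB\cap C^1$, and for some $C<\infty$,
\[
\inf_{\Theta_1(f^\star,\,C\rho_n)}\E\varphi_n\to1 .
\]
These slopes are dense in $\sB$ for the supremum norm.
\end{enumerate}
\end{theorem}

For comparison, we record what the same test does when the time axes are known to agree.

\begin{proposition}\label{prop:aligned}
Replace $\sW$ by $\{\id\}$ in $\Theta_0$, in $\Theta_1$ and in \eqref{eq:test}. Then the size of $\varphi_n$ tends to zero. For every non-constant Lipschitz $f\in\sB$ there is $C<\infty$ such that the power tends to one uniformly over $\Theta_1(f,C\delta_n^{r-2})$.
\end{proposition}

\begin{remark}
Take $r=3$ and $\gamma_1=2$. The aligned rate is $(\log n/n)^{1/9}$. With an unknown warp, the best rate at any slope is $(\log n/n)^{4/63}$ for $\gamma_2=3$, and $(\log n/n)^{1/45}$ for $\gamma_2=3.9$. For $\gamma_2>4$, consistent testing is impossible at every non-constant slope.
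\end{remark}

\section{Discussion}\label{sec:disc}
In this model, a vertical transformation can be separated from a horizontal one only through features of the slope that are too sharp for the warp to produce. Faster decay in (S1) helps to estimate the slopes, but it leaves fewer such features. Slopes covered by Theorem \ref{thm:id} are also dense in $\sB$, since they include the non-constant trigonometric polynomials. Hence the power statement in Theorem \ref{thm:upper} cannot be made uniform over a neighbourhood of $f^\star$.

Some questions remain open. At $\gamma_2=r+1$ we rule out polynomial rates, but do not find the exact rate. Our lower bounds do not require $\beta_1$ to satisfy (S1). The slopes $\beta_1$ used for Theorem \ref{thm:lower}(a) are, however, within $O(\delta_n^{r+1/2})$ of $\beta_2$ in $L_2$, which is of smaller order than the estimation rate of \cite{HH}. We have not treated different orders of smoothness for $g$ and $w$, or other eigenfunctions. Finally, the test \eqref{eq:test} serves to show that the bound is attained. It is not adaptive, and we make no claim about computing it efficiently.

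\appendix
\section{Technical details}
The letters $C$ and $c$ denote positive constants. They may depend on the constants of the model and on fixed auxiliary functions. We use three standard facts about H\"older norms. For an interval $I$ with $|I|\ge h$ and an integer $0\le j<r$,
\begin{equation}\label{eq:interp}
\|u^{(j)}\|_{\infty,I}\le Ch^{-j}\big(\|u\|_{\infty,I}+h^r[u]_{r,I}\big),
\end{equation}
and the same holds with $r+1$ in place of $r$. On $\bbR$,
\begin{equation}\label{eq:sample}
\|u\|_\infty\le C\Big(\sup_{i\in\bbZ}|u(ih)|+h^r[u]_r\Big).
\end{equation}
Both follow from Taylor's formula and the equivalence of norms on polynomials of bounded degree. Third, for $m\ge1$, bounds in $C^m$ are preserved under products, compositions, and inversion of maps whose derivative is bounded away from zero \cite[Appendix A]{Ho}.

If $w$ is a diffeomorphism of an interval $U$ with $w'\ge1/2$, and $z$ is absolutely continuous, then
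\begin{equation}\label{eq:shift}
\|z\circ w-z\|_{L_2(U)}\le\sqrt2\,\|w-\id\|_\infty\|z'\|_{L_2(U)} .
\end{equation}
To see this, write $z\circ w-z=(w-\id)\int_0^1z'\circ\{\id+\lambda(w-\id)\}\,d\lambda$ and change variables.

When $\gamma_2<r+1$, put $\mu=\gamma_2-1+\theta/2$. By \eqref{eq:theta},
\begin{equation}\label{eq:mu}
\mu=r\ \text{ and }\ r\theta\le1\ \text{ in Case I};\qquad \mu+r\theta=r+1\ \text{ and }\ r\theta>1\ \text{ in Case II}.
\end{equation}
In both cases $0<\theta<1$, $1<\mu\le r$ and $r\theta\le r+1-\mu$.

\subsection{Cancelling a vertical bump by a warp}
Given $\eta\in(0,1)$, fix $\psi_0\in C_c^\infty(-\eta/8,\eta/8)$ with $\psi_0''(0)=1$. For $\kappa,h\in(0,1]$ and $v\in\bbR$, put
\[
\psi_v(y)=\kappa h^r\psi_0\Big(\frac{y-v}h\Big),\qquad g_v=\id+\psi_v .
\]
Then $g_v''(v)=\kappa h^{r-2}$ and $\|\psi_v'\|_{C^{r-1}}\le C\kappa$. For small $\kappa$, therefore, $g_v\in\sG$ and $g_v'\ge1/2$. It follows that
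\begin{equation}\label{eq:member}
(g_v\circ f\circ w,f)\in\Theta_1(f,\kappa h^{r-2})\qquad\text{for all }v\in I_f,\ w\in\sW .
\end{equation}

\begin{lemma}\label{lem:conj}
Suppose that $F=P+e$ on $[t_0-h,t_0+h]$, that $F(t_0)=v$, and that on this interval
\begin{equation}\label{eq:hyp}
\eta\le|F'|\le C_1,\qquad h^r[P]_{r+1}\le C_1,\qquad h^{-r}\|e\|_\infty+[e]_r\le C_1\kappa .
\end{equation}
If $h$ is small enough, there is an increasing diffeomorphism $w$, equal to the identity outside $[t_0-h/8,t_0+h/8]$, such that $g_v\circ F\circ w=F$ and
\[
h^{-r}\|w-\id\|_\infty+h^{1-r}\|w'-1\|_\infty+\|w-\id\|_{C^r}\le C\kappa .
\]
The constant $C$ and the bound on $h$ depend only on $\eta,C_1,\psi_0$ and $r$.
\end{lemma}

\begin{proof}
The image of $[t_0-h/8,t_0+h/8]$ under $F$ contains the support of $\psi_v$. Hence $w=F^{-1}\circ g_v^{-1}\circ F$ is well defined, and is the identity outside that interval.

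Move $(t_0,v)$ to the origin and divide both axes by $h$. Mark the rescaled functions with a bar, so that $\bar F=\bar P+\bar e$ and $\bar g=\id+\kappa h^{r-1}\psi_0$. By \eqref{eq:hyp} and \eqref{eq:interp}, $\|\bar e\|_{C^r}\le C\kappa h^{r-1}$. For small $h$ this gives $|\bar P'|\ge\eta/2$, so $\bar P$ and $\bar P^{-1}$ are bounded in $C^{r+1}$. For $z$ small in $C^r$, the identity
\[
\bar P^{-1}\circ(\bar P+z)-\id=z\int_0^1(\bar P^{-1})'\circ(\bar P+\lambda z)\,d\lambda
\]
shows that the left side has $C^r$ norm at most $C\|z\|_{C^r}$ on $[-1/2,1/2]$. Apply this with $z=\bar e$ and with $z=\bar e+\kappa h^{r-1}\psi_0\circ\bar F$. Both $E_0=\bar P^{-1}\circ\bar F$ and $E_1=\bar P^{-1}\circ\bar g\circ\bar F$ are then within $C\kappa h^{r-1}$ of the identity in $C^r$.

On $[-1/4,1/4]$ we have $\bar w=E_1^{-1}\circ E_0$, which is bounded in $C^r$. Moreover,
\[
\bar w-\id=(E_0-\id)-(E_1-\id)\circ\bar w .
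\]
Thus $\|\bar w-\id\|_{C^r}\le C\kappa h^{r-1}$. Undoing the scaling proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
We may assume that $r'\le\lfloor r\rfloor+1$. By Sard's theorem, $I_f$ contains a regular value $v\ne f(0)$. It has finitely many preimages $t_i\in(0,1)$, and $|f'|\ge\eta$ near each of them for some $\eta\in(0,1)$. For small $h$, the set $\{|f-v|\le\eta h/8\}$ lies in the union of the disjoint intervals $[t_i-h/8,t_i+h/8]$.

Let $P$ be the Taylor polynomial of $f$ at $t_i$ of degree $\lfloor r\rfloor$, and let $e=f-P$. On $[t_i-h,t_i+h]$ we have $[P]_{r+1}=0$ and $h^{-r}\|e\|_\infty+[e]_r\le Ch^{r'-r}$. So \eqref{eq:hyp} holds for $F=f$ and all small $h$, with $C_1$ independent of $\kappa$.

Glue the maps given by Lemma \ref{lem:conj}. For small $\kappa$, and then small $h$, the result is a warp $w\in\sW$ with $g_v\circ f\circ w=f$. Now use \eqref{eq:member}. For the last assertion, note that $\sB\subset C^{r'}$ for all $r'<\gamma_2-1$, and that $(f,f)\in\Theta_0$.
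\end{proof}

\subsection{The lower bound}
In this subsection $\gamma_2<r+1$, and a non-constant $f\in\sB$ is fixed. For $\kappa\in(0,1]$ and $\tau=2^{-J}$, let $h=2^{-J_0}$ be determined by
\[
\kappa^2\tau^\theta/2<h\le\kappa^2\tau^\theta .
\]
We let $\tau\to0$ with $\kappa$ fixed, so $\tau/h\to0$. Constants may depend on $f$, but until $\kappa$ is fixed in Lemma \ref{lem:pert} they do not depend on $\kappa$. All $o(\cdot)$ terms are uniform in $v$.

\begin{lemma}\label{lem:sard}
There are $\eta\in(0,1)$ and $C_1$ with the following property. For every $\kappa$ and all small $\tau$, there are a decomposition $f=F+u$ with $F=P+e$, and a set $V\subset I_f$ with $|V|\ge|I_f|/2$. For each $v\in V$ there are at most $C_1$ points $t_i$, at mutual distances greater than $h$, such that:
\begin{enumerate}[(i)]
\item $\{t\in[0,1]:|f(t)-v|\le\eta h/8\}\subset\bigcup_i[t_i-h/4,t_i+h/4]$;
\item $F(t_i)=v$, the interval $[t_i-h,t_i+h]$ lies in $(0,1)$, and \eqref{eq:hyp} holds on it;
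\item on that interval, $\osc F'=o(1)$, $\|u\|_\infty=o(h)$ and $\|u\|_{L_2}+\tau\|u'\|_{L_2}\le C_1\kappa\tau^{\mu+1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F=\Pi_{2^J}f$ and $u=f-F$. Let $P=\Pi_{2^{J_0}}f$ in Case I and $P=F$ in Case II, and put $e=F-P$. Divide $[0,1]$ into cells $I$ of length $h$. Let $I^*$ be the interval of length $5h$ with the same centre as $I$. For a quantity $q$ computed on $I^*$, write
\[
\rms q=\Big(h\sum_Iq(I^*)^2\Big)^{1/2}.
\]

\emph{Step 1: bounds on average.} Let $\Delta_0=\Pi_1f$ and $\Delta_j=(\Pi_{2^j}-\Pi_{2^{j-1}})f$. By (S1), $\|\Delta_j\|_2\le C2^{j(1/2-\gamma_2)}$. For each fixed $m\ge0$ we claim that
\begin{equation}\label{eq:block}
\rms[\Delta_j]_m\le C\begin{cases}2^{j(m+1/2-\gamma_2)},&j\le J_0,\\ h^{1/2}2^{j(m+1-\gamma_2)},&j>J_0.\end{cases}
\end{equation}
For integer $m$, apply $\sup_{I^*}Z^2\le(5h)^{-1}\int_{I^*}Z^2+2\int_{I^*}|ZZ'|$ to $Z=\Delta_j^{(m)}$. Summing over the cells gives $(\rms\|Z\|_\infty)^2\le C(1+2^jh)\|Z\|_2^2$, which implies \eqref{eq:block}. For $k<m<k+1$, use $[Z]_m\le2\|Z^{(k)}\|_\infty^{k+1-m}\|Z^{(k+1)}\|_\infty^{m-k}$ and H\"older's inequality.

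We now sum \eqref{eq:block} over $j$ by Minkowski's inequality. The blocks $j\le J_0$ contribute at most $Ch^{\gamma_2-3/2}$ to $h^r\rms[P]_{r+1}$. In Case II the other blocks contribute at most $Ch^{r+1/2}\tau^{\gamma_2-r-2}\le C$. Hence, in both cases,
\begin{equation}\label{eq:q1}
h^r\rms[P]_{r+1}\le C .
\end{equation}
In Case II, $e=0$. In Case I we have $\gamma_2>r+1/2$, so for small $\tau$,
\begin{equation}\label{eq:q2}
\rms\big(h^{-r}\|e\|_\infty+[e]_r\big)\le Ch^{\gamma_2-r-1/2}+Ch^{1/2}\tau^{\gamma_2-r-1}\le C\kappa .
\end{equation}
Bound $\osc\Delta_j'$ by $5h[\Delta_j]_2$ for $j\le J_0$, and by $2[\Delta_j]_1$ for $J_0<j\le J$. Use also $\|F'\|_{\infty,I^*}\le(5h)^{-1/2}\|F'\|_{L_2(I^*)}+\osc_{I^*}F'$. With $\varepsilon_\tau=J(h+h^{\gamma_2-3/2}+\tau^{\mu-1})\to0$, we get
\begin{equation}\label{eq:q3}
\rms\osc F'\le C\varepsilon_\tau,\qquad\rms\|F'\|_\infty\le C .
\end{equation}
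Finally, (S1) gives $\|u\|_2+\tau\|u'\|_2\le C\tau^{\gamma_2-1/2}$. Therefore
\begin{equation}\label{eq:q4}
\rms\big(\|u\|_{L_2}+\tau\|u'\|_{L_2}\big)\le Ch^{1/2}\tau^{\gamma_2-1/2}\le C\kappa\tau^{\mu+1/2}.
\end{equation}

\emph{Step 2: discarding levels.} Call $I$ exceptional if $I^*$ contains an integer, or if one of the five quantities in \eqref{eq:q1}--\eqref{eq:q4} exceeds $3/\eta$ times its stated bound on $I^*$. By Chebyshev's inequality, the exceptional cells have total length at most $\eta^2$ for small $\tau$. By the Cauchy--Schwarz inequality, the sum of $|f(I)|$ over these cells is at most $\eta\|f'\|_2$.

For any other cell,
\[
\|u\|_{\infty,I^*}\le\tau^{-1/2}\|u\|_{L_2(I^*)}+\tau^{1/2}\|u'\|_{L_2(I^*)}=O(\tau^\mu)=o(h).
\]
Call such a cell flat if $\inf_{I^*}|F'|<\eta$, and good otherwise. A flat cell has $|f(I)|\le2\eta h$ for small $\tau$.

Discard every level within $\eta h$ of the image of a flat or exceptional cell. There are $1/h$ cells, so the discarded set has measure at most $\eta(4+\|f'\|_2)$. Choose $\eta$ so that this is at most $|I_f|/4$.

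Let $\nu(v)$ be the number of cells whose image is within $\eta h$ of $v$. Then $\int\nu\le\|f'\|_1+2$. Discard also the levels with $\nu(v)>4(\|f'\|_1+2)/|I_f|$, a set of measure at most $|I_f|/4$. Let $V$ be what remains of $I_f$.

\emph{Step 3: the crossings.} Let $v\in V$ and $|f(t)-v|\le\eta h/8$. Then $t$ lies in a good cell $I$, and $|F(t)-v|\le\eta h/4$. The equation $F=v$ thus has exactly one root in $I^*$, and this root is within $h/4$ of $t$. Let the $t_i$ be the distinct roots obtained in this way. There are at most $\nu(v)$ of them. Each interval $[t_i-h,t_i+h]$ lies in the corresponding $I^*$, so it contains no other root. Properties (i)--(iii) follow.
\end{proof}

The next lemma uses a warp to remove the local moments of a small residual.

\begin{lemma}\label{lem:absorb}
There are $c_0,C>0$, depending only on $\eta,C_1,N$ and $r$, with the following property. Let $Q$ be an interval of length $\tau\le1$, let $\Phi$ be absolutely continuous on $Q$, and let $\eta\le|S|\le C_1$. Suppose that
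\[
\|\Phi'-S\|_{L_2(Q)}\le c_0\tau^{1/2},\qquad \varepsilon:=\tau^{-1/2}\|\Phi-\Psi\|_{L_2(Q)}\le c_0\tau .
\]
Then there is a smooth diffeomorphism $w$ of $Q$, equal to the identity near the endpoints, such that $\Phi\circ w-\Psi$ is orthogonal on $Q$ to all polynomials of degree less than $N$. Moreover,
\[
\|\Phi\circ w-\Psi\|_{L_2(Q)}\le C\|\Phi-\Psi\|_{L_2(Q)},\qquad\|w-\id\|_{C^m}\le C\varepsilon\tau^{-m}\quad(m=1,r).
\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon>0$. Write the points of $Q$ as $t_0+\tau x$, $x\in[0,1]$, and let $\|\cdot\|$ be the $L_2$ norm in $x$. Fix a non-zero $\xi\ge0$ in $C_c^\infty(0,1)$. For polynomials $q$ of degree less than $N$ we have $\int\xi q^2\ge c_1\|q\|^2$. Define
\[
w_q(t_0+\tau x)=t_0+\tau x+\xi(x)q(x),\qquad\|q\|\le2\varepsilon/(\eta c_1).
\]
If $c_0$ is small, then $w_q'\ge1/2$. Inequality \eqref{eq:shift}, applied to $z=\Phi-S\cdot\id$, gives
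\begin{equation}\label{eq:lin}
\|\Phi\circ w_q-\Psi-S\xi q\|\le\varepsilon+Cc_0\|q\| .
\end{equation}
Let $\mathcal M(q)$ be the projection of $\operatorname{sign}(S)(\Phi\circ w_q-\Psi)$ on the polynomials of degree less than $N$. The map $\mathcal M$ is continuous. If $Cc_0\le\eta c_1/2$, then on the sphere $\|q\|=2\varepsilon/(\eta c_1)$,
\[
\langle\mathcal M(q),q\rangle\ge\tfrac12\eta c_1\|q\|^2-\varepsilon\|q\|=0 .
\]
By Brouwer's theorem, a continuous vector field on a finite-dimensional ball with this property has a zero \cite[Section 9.1]{Ev}. Take $w=w_q$ at such a zero. The stated bounds follow from $\|q\|\le C\varepsilon$ and \eqref{eq:lin}.
\end{proof}

Let $\sD_\tau$ be the linear space of functions in $L_2[0,1]$ that are orthogonal, on every interval $[i\tau,(i+1)\tau]$, to the polynomials of degree less than $N$.

\begin{lemma}\label{lem:pert}
Fix $\kappa$ small enough. For all small $\tau$ and all $v\in V$, there are $w_v,\widetilde w_v\in\sW$, within $o(1)$ of the identity in $C^1$, such that each of
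\[
d=g_v\circ f\circ w_v-f\qquad\text{and}\qquad d=f\circ\widetilde w_v-g_v\circ f
\]
belongs to $\sD_\tau$, vanishes where $|f-v|>Ch$, and satisfies $\|d\|_2\le C\tau^{r+1/2}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:conj} at each $t_i$ and glue the results into one map $w$. Put $\Phi=g_v\circ f\circ w$. By Lemma \ref{lem:sard}(i), $\Phi=f$ outside $\bigcup_i[t_i-h/4,t_i+h/4]$.

The intervals $U_i=[t_i-h/2,t_i+h/2]$ are disjoint, and $w$ maps each of them onto itself. On $U_i$, the relation $g_v\circ F\circ w=F$ gives
\[
\Phi-f=(u\circ w-u)+\big\{\psi_v(F\circ w+u\circ w)-\psi_v(F\circ w)\big\}.
\]
Take norms in $L_2(U_i)$. By \eqref{eq:shift}, the first term has norm at most $C\min(\|u\|,h^r\|u'\|)$. The second has norm at most $Ch^{r-1}\|u\|$, and $h^{r-1}\le\min(1,h^r/\tau)$. Lemma \ref{lem:sard}(iii) and \eqref{eq:mu} now yield
\begin{equation}\label{eq:resid}
\|\Phi-f\|_{L_2(U_i)}\le C\kappa\tau^{\mu+1/2}\min(1,\tau^{r\theta-1})= C\kappa\tau^{r+1/2}.
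\end{equation}
Next, $\Phi'=(1+o(1))(F'+u')\circ w$ on $U_i$. So on every interval $Q\subset U_i$ of length $\tau$,
\[
\|\Phi'-F'(t_i)\|_{L_2(Q)}\le o(\tau^{1/2})+C\tau^{\mu-1/2}=o(\tau^{1/2}).
\]

Apply Lemma \ref{lem:absorb}, with $\Psi=f$ and $S=F'(t_i)$, on each interval $[j\tau,(j+1)\tau]$ that meets $[t_i-h/4,t_i+h/4]$. There $\varepsilon\le C\kappa\tau^r$ by \eqref{eq:resid}. The resulting maps, extended by the identity, glue to a map $w^\circ$ with
\[
\|w^\circ-\id\|_{C^r}\le C\kappa,\qquad\|w^\circ-\id\|_{C^1}=o(1).
\]
Put $w_v=w\circ w^\circ$. Since $w_v-\id=(w-\id)\circ w^\circ+(w^\circ-\id)$, the map $w_v$ satisfies the same two bounds. It fixes $0$, so $w_v\in\sW$ for small $\kappa$. The function $d=\Phi\circ w^\circ-f$ lies in $\sD_\tau$ and is supported in $\bigcup_iU_i$, where $|f-v|\le Ch$. As there are at most $C_1$ intervals $U_i$, \eqref{eq:resid} gives $\|d\|_2\le C\tau^{r+1/2}$.

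For $\widetilde w_v$, repeat the last paragraph with $w^{-1}$, $f\circ w^{-1}$ and $g_v\circ f$ in place of $w$, $\Phi$ and $\Psi$. The required bounds hold because $f\circ w^{-1}-g_v\circ f=-(\Phi-f)\circ w^{-1}$ and $w^{-1}-\id=-(w-\id)\circ w^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $d\in\sD_\tau$. On each interval $[i\tau,(i+1)\tau]$, integrate $d$ from the left endpoint $N$ times. The result vanishes at both endpoints together with its first $N-1$ derivatives. So $d$ is the $N$-th derivative of a periodic function with $L_2$ norm at most $\tau^N\|d\|_2$, and
\[
\sum_jj^{-2N}\langle d,\phi_j\rangle^2\le C\tau^{2N}\|d\|_2^2 .
\]
Since $j^{-\gamma_1}\le\tau^{\gamma_1}\{1+(\tau j)^{-2N}\}$, condition (C1) gives
\begin{equation}\label{eq:smooth}
\E\langle X_1,d\rangle^2\le C\tau^{\gamma_1}\|d\|_2^2\qquad(d\in\sD_\tau).
\end{equation}

(a) We use the standard second moment method for mixtures \cite{IS}. Take a dyadic $\tau\in(c_2\delta_n/2,c_2\delta_n]$, with $c_2\in(0,1)$ chosen below. Since $|V|\ge|I_f|/2$, we can pick $M\ge c/h\ge c\delta_n^{-\theta}$ levels $v_i\in V$ so far apart that the functions $d_i=g_{v_i}\circ f\circ w_{v_i}-f$ have disjoint supports. By \eqref{eq:member}, $(f+d_i,f)\in\Theta_1(f,c\rho_n)$, where this $c$ depends on $c_2$.

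Let $\Sigma$ be the covariance matrix of the variables $G_i=\langle X_1,d_i\rangle/\sigma_1$. The $d_i$ are orthogonal and lie in $\sD_\tau$. By \eqref{eq:smooth}, the operator norm of $\Sigma$ is at most $\Lambda=C\tau^{2r+\gamma_1+1}$. In particular,
\[
|\Sigma_{ij}|\le\Lambda,\qquad\sum_{i,j}|\Sigma_{ij}|\le M\Big(\sum_{i,j}\Sigma_{ij}^2\Big)^{1/2}\le M^{3/2}\Lambda .
\]
Let $\ell_i$ be the likelihood ratio of $(f+d_i,f)$ with respect to $(f,f)$, and let $\E_0$ denote expectation under $(f,f)$. Integrating first over the errors and then over the covariates, we find
\[
\E_0\ell_i\ell_j=\big(\E e^{G_iG_j}\big)^n=\big\{(1-\Sigma_{ij})^2-\Sigma_{ii}\Sigma_{jj}\big\}^{-n/2}\le\exp(n\Sigma_{ij}+Cn\Lambda^2).
\]
Here $n\Lambda^2\to0$. By convexity, $e^{nx}\le1+|x|e^{n\Lambda}/\Lambda$ for $|x|\le\Lambda$. Hence
\[
\E_0\Big(\frac1M\sum_i\ell_i\Big)^2\le(1+o(1))\big(1+M^{-1/2}e^{n\Lambda}\big).
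\]
Now $e^{n\Lambda}\le n^{Cc_2}$, while $M$ exceeds a positive power of $n$ that does not depend on $c_2$. For small $c_2$, the right side tends to one. The uniform mixture of the alternatives therefore approaches the law under $(f,f)$ in total variation. This proves (a).

(b) Choose a dyadic $\tau$ with $n\tau^{2r+\gamma_1+1}\to0$ and $\tau^{(r-2)\theta}/\varrho_n\to\infty$. Take any $v\in V$, and put $g_n=g_v$ and $w_n=\widetilde w_v$. By Lemma \ref{lem:pert} and \eqref{eq:smooth}, the Kullback--Leibler divergence between the two laws is
\[
\frac{n}{2\sigma_1^2}\,\E\langle X_1,f\circ w_n-g_n\circ f\rangle^2\le Cn\tau^{2r+\gamma_1+1}\to0 .
\]
Pinsker's inequality and \eqref{eq:member} give the claim.

(c) The slope $f$ also satisfies (S1) for every exponent $\gamma_2'\in(1+\gamma_1/2,r+1)$. Apply (a) with this exponent and the null hypothesis $(f,f)$, and note that $\theta\to0$ as $\gamma_2'\uparrow r+1$.
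\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:est}
There is $C_*$, depending only on the constants of the model, such that
\[
\max_s\|\widehat\beta_s-\beta_s\|_*\le C_*\sqrt{\log n/n}
\]
with probability tending to one, uniformly over the model.
\end{lemma}

\begin{proof}
The norms $\|\beta_s'\|_2$ are uniformly bounded. The scores left out of the regression can be added to the error. The new error is centred Gaussian, has bounded variance, and is independent of the retained scores.

Let $\Xi$ be the $n\times(2K_n+1)$ matrix of standardized retained scores. Its least singular value is below $\sqrt n-\sqrt{2K_n+1}-x$ with probability at most $e^{-x^2/2}$ \cite[Theorem II.13]{DS}. It therefore exceeds $\sqrt n/4$ with probability tending to one. Given such a $\Xi$, and for $K\le K_n$, the variable $\Pi_K(\widehat\beta_s-\beta_s)(t)$ is centred Gaussian with variance at most
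\[
Cn^{-1}\sum_{j\le2K+1}\lambda_{sj}^{-1}\le CK^{2p}/n .
\]
By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $K$ is at most twice its largest modulus on $13K$ equally spaced points. A union bound over $O(n^2)$ Gaussian variables handles all $K\le K_n$. For $K>K_n$, the additional term is
\[
K^{-p}\|(\Pi_K-\Pi_{K_n})\beta_s\|_\infty\le CK^{-p}\|\beta_s'\|_2\le C/n .\qedhere
\]
\end{proof}

This proves Theorem \ref{thm:upper}(a). It also shows that, apart from an event of vanishing probability, the test accepts only if the true pair $(\beta_1,\beta_2)$ satisfies
\begin{equation}\label{eq:close}
\max_s\|\beta_s-\tilde\beta_s\|_*\le3C_*\delta_n^{r+p}\quad\text{for some }(\tilde\beta_1,\tilde\beta_2)=(a\tilde f\circ\tilde w+b,\tilde f)\in\Theta_0 .
\end{equation}
The rest of the argument is deterministic. Constants now depend on $f$ only through an upper bound for $\|f'\|_\infty$.

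\begin{lemma}\label{lem:accept}
Let $f\in\sB$ be non-constant and Lipschitz. Suppose that $(g\circ f\circ w,f)\in\Theta_1(f,0)$ satisfies \eqref{eq:close}, with $n\ge n_0(f)$. Then $|a|\ge1/4$. Put
\[
G=(g-b)/a=\id+\psi,\qquad W=\tilde w\circ w^{-1}=\id+\omega,\qquad D=f\circ W-G\circ f .
\]
For all $t$, all $\tau\in[\delta_n,c]$ and all smooth $\chi$ supported in $[-13,13]$,
\begin{equation}\label{eq:weak}
\Big|\int D(t+\tau x)\chi(x)\,dx\Big|\le C\tau^r\|\chi\|_{C^N}.
\end{equation}
There is also $C_2$ such that, for $C_2\delta_n\le h\le|I_f|$, the quantity $A=h^r+\|\omega\|_\infty+\|\psi\|_{\infty,I_f}$ satisfies
\begin{equation}\label{eq:A}
A\le C\Big(h^r+\sup_i|\omega(ih)|\Big),\qquad
\|\omega^{(j)}\|_\infty+\|\psi^{(j)}\|_{\infty,I_f}\le CAh^{-j}\quad(0\le j<r).
\end{equation}
\end{lemma}

\begin{proof}
With $z_s=\beta_s-\tilde\beta_s$, we have
\begin{equation}\label{eq:diff}
g\circ f-b-af\circ W=z_1\circ w^{-1}-az_2\circ W .
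\end{equation}
Let $\Omega$ be either $w^{-1}$ or $W$. Then $1/3\le\Omega'\le3$ and $\|\Omega'\|_{C^{r-1}}\le C$. We claim that
\begin{equation}\label{eq:claim}
\Big|\int z_s(\Omega(t+\tau x))\chi(x)\,dx\Big|\le C\tau^r\qquad\text{if }\|\chi\|_{C^N}\le1 .
\end{equation}

Suppose first that $\gamma_2\le2$. A change of variables turns the integral into $\langle z_s,\chi_\tau\rangle$, where
\[
\chi_\tau(y)=\tau^{-1}\chi\big((\Omega^{-1}(y)-t)/\tau\big)\,(\Omega^{-1})'(y).
\]
This function is supported in an interval of length $C\tau$. It satisfies $\|\chi_\tau\|_1\le C$ and $[\chi_\tau]_m\le C\tau^{-1-m}$ with $m=r-1$. Also $p<\gamma_2-1/2\le3/2\le m$.

If $\gamma_2>2$, the functions $z_s$ are uniformly Lipschitz. We may then replace $\Omega$ by its Taylor polynomial at $t$, at a cost of $O(\tau^r)$. For small $\tau$, this polynomial has derivative at least $1/4$ on $[t-13\tau,t+13\tau]$. The same change of variables now gives the same bounds with $m=N$. So $m>p$ in both cases.

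Jackson's theorem \cite[Chapter 7]{DL} says that a periodic function whose $k$-th derivative has $L_1$ modulus of continuity at most $B x^{m-k}$ lies within $CBK^{-m}$ in $L_1$ of a trigonometric polynomial of degree $K$. For $\chi_\tau$ we may take $B=C\tau^{-m}$. Hence there are trigonometric polynomials $Z_i$ of degree $2^i\lceil1/\tau\rceil$ with $\|\chi_\tau-Z_i\|_1\le C2^{-im}$. Any $Z$ of degree $K$ satisfies $|\langle z_s,Z\rangle|\le K^p\|z_s\|_*\|Z\|_1$. Writing $\chi_\tau=Z_0+\sum_{i\ge1}(Z_i-Z_{i-1})$, we obtain
\[
|\langle z_s,\chi_\tau\rangle|\le C\tau^{-p}\delta_n^{r+p}\sum_{i\ge0}2^{i(p-m)}\le C\tau^r .
\]
This proves \eqref{eq:claim}.

Now take $\tau=\delta_n$ and a fixed $\chi\ge0$ with integral one. The left side of \eqref{eq:diff} is Lipschitz, so by \eqref{eq:claim} it is bounded by $C\delta_n$. Thus $|a||I_f|\ge|g(I_f)|-C\delta_n$, and $|a|\ge1/4$ for large $n$. Dividing \eqref{eq:diff} by $-a$ gives \eqref{eq:weak}. It also follows that $\|G'\|_{C^{r-1}}\le C$, so the second part of \eqref{eq:A} is a consequence of \eqref{eq:interp}.

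Finally, $D=(f\circ W-f)-\psi\circ f$. With the same $\tau$ and $\chi$, \eqref{eq:weak} yields
\[
\|\psi\|_{\infty,I_f}\le C\big(\|\omega\|_\infty+\delta_n^r+\delta_n\|\psi'\|_{\infty,I_f}\big)\le C\big(\|\omega\|_\infty+h^r+A\delta_n/h\big).
\]
For large $C_2$ the last term can be absorbed, so $A\le C(h^r+\|\omega\|_\infty)$. Inequality \eqref{eq:sample} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:aligned}]
The size tends to zero by Lemma \ref{lem:est}. In Lemma \ref{lem:accept} we now have $\omega=0$. With $h=C_2\delta_n$, \eqref{eq:A} shows that \eqref{eq:close} implies $\sup_{I_f}|g''|=|a|\,\|\psi''\|_{\infty,I_f}\le C\delta_n^{r-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Until the last step, the constants $C$ and $c$, and those implied by $O(\cdot)$, do not depend on $\Gamma$.

\emph{Step 1: the slope is admissible.} By \eqref{eq:RS}, the Fourier coefficient of $u_k$ at frequency $m\in\bbZ$ has modulus at most
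\[
\sqrt2\,h_k^{-1/2}B_k\tau_k|\widehat\zeta(m\tau_k)|\le C\alpha\tau_k^{\gamma_2}(1+|m|\tau_k)^{-\gamma_2-1},
\]
and it vanishes for $m=0$. Since $\tau_{k+1}\le\tau_k/2$, the sum over $k$ is at most $C\alpha|m|^{-\gamma_2}$. So $f^\star\in\sB$ for small $\alpha$, which we now fix.

We have $h_k=\Gamma\tau_k^\theta$ and $B_k=\alpha\Gamma^{1/2}\tau_k^\mu$. For large $k$ the bumps of $u_k$ are disjoint, and $\|u_k^{(m)}\|_\infty\le C_mB_k\tau_k^{-m}$. As $\mu>1$, the series \eqref{eq:fstar} converges in $C^1$, and $f^\star\to f_0$ in $C^1$ as $k_0\to\infty$. The admissible $f_0$ are dense in $\sB$, and hence so are the slopes $f^\star$. For large $k_0$, the slope $f=f^\star$ is non-constant and $\|f'\|_\infty\le\|f_0'\|_\infty+1$.

\emph{Step 2: local structure.} Let $k$ be the largest index with $\tau_k\ge\delta_n$. Write $\tau,h,B$ for $\tau_k,h_k,B_k$, and take $n$ large, so that $\tau/h$ and $B/\tau$ are small. Put
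\[
\varepsilon=\Gamma^{-(N-\mu)/\theta}+\Gamma^{-(\mu-1)/\theta}+\alpha^{-1}\Gamma^{-1/2}.
\]
This tends to zero as $\Gamma\to\infty$, and we assume that $\varepsilon\le1/2$. Since $\mu\le r$, we have $\tau^r\le\varepsilon B$. Summing geometric series gives
\[
\Big\|\Big(f_0+\sum_{k_0\le l<k}u_l\Big)^{(N)}\Big\|_\infty\le C\varepsilon B\tau^{-N},\qquad
\sum_{l>k}\big(\|u_l\|_\infty+\tau\|u_l'\|_\infty\big)\le C\varepsilon B .
\]
By Taylor's formula, on every interval of length $120\tau$ we can therefore write
\begin{equation}\label{eq:local}
f=P+u_k+E,\qquad|P'|\le C,\qquad|E|+\tau|E'|\le C\varepsilon B,
\end{equation}
with a polynomial $P$ of degree less than $N$.

Suppose that a pair in $\Theta_1(f,0)$ satisfies \eqref{eq:close}, and use the notation of Lemma \ref{lem:accept}. Below, functions are evaluated at $t+\tau x$, and ``poly'' stands for a polynomial in $x$ of degree at most $N^2$. On intervals of length $O(\tau)$, the maps $W$ and $G$ are within $O(\tau^r)$ of polynomials of degree less than $N$. Consequently,
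\begin{equation}\label{eq:poly}
P\circ W=\text{poly}+O(\tau^r),\qquad G\circ P=\text{poly}+O(\tau^r).
\end{equation}

\emph{Step 3: each bump is matched with itself.} Let $t=W^{-1}(ih)$ and $\lambda=W'(t)\in[1/3,3]$. Apply \eqref{eq:local} around $ih$, together with \eqref{eq:poly}. For $|x|\le3$,
\[
f\circ W=\pm B\zeta(\lambda x)+\text{poly}+O(\varepsilon B+\tau B).
\]
Suppose that $t$ is more than $4\tau$ away from $h\bbZ$. Then $u_k(t+\tau x)=0$ for $|x|\le3$, and \eqref{eq:local} around $t$ gives $G\circ f=\text{poly}+O(\varepsilon B)$. Use \eqref{eq:weak} with $\chi(x)=\zeta(\lambda x)$, which annihilates the polynomials. We get $cB\le C(\varepsilon+\tau)B$. This is false once $\Gamma$ and $n$ are large.

Hence $|W^{-1}(ih)-\pi(i)h|\le4\tau$ for some integers $\pi(i)$. Consecutive points $W^{-1}(ih)$ are at least $h/3>8\tau$ apart, so $\pi$ is strictly increasing. Since $W$ fixes $0$ and $1$, we have $\pi(0)=0$ and $\pi(1/h)=1/h$. It follows that $\pi(i)=i$, and therefore
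\[
|\omega(ih)|\le12\tau\qquad\text{for all }i .
\]

\emph{Step 4: the displacement of a bump.} Let $t=ih$ and $y=\omega(t)/\tau\in[-12,12]$. For $|x|\le13$, both $t+\tau x$ and $W(t+\tau x)$ lie within $51\tau$ of $t$. Applying \eqref{eq:local} around $t$, write
\[
D=(u_k\circ W-u_k)+(P\circ W-P)+(E\circ W-E)-\psi\circ f .
\]
By \eqref{eq:A}, $\omega(t+\tau x)/\tau=y+O(A/h)$. So the first term is
\[
\pm B\{\zeta(x+y)-\zeta(x)\}+O(AB/h).
\]
The second term is $\text{poly}+O(\tau^r)$, and the third is $O(\varepsilon AB/\tau)$.

For the fourth term, note that $f(t+\tau x)-f(t)=P_1(x)+O(B)$, where $P_1=O(\tau)$ is a polynomial of degree less than $N$. For $1\le j<r$, its $j$-th power is $P_1^j+O(\tau^{j-1}B)$. Expand $\psi$ around $f(t)$ and use $|\psi^{(j)}|\le CAh^{-j}$ on $I_f$. This gives
\[
\psi\circ f=\text{poly}+O(AB/h+\tau^r).
\]

Now put $\chi_y(x)=\int_0^1\zeta'(x+\lambda y)\,d\lambda$, so that $\zeta(x+y)-\zeta(x)=y\chi_y(x)$. For $|y|\le12$, the function $\chi_y$ is supported in $[-13,13]$, is bounded in $C^N$, and annihilates the polynomials. It is never the zero function, so $\|\chi_y\|_2\ge c$ by compactness. Inequality \eqref{eq:weak} with $\chi=\chi_y$ yields
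\[
cB|y|\le C\big(\tau^r+\varepsilon AB/\tau+AB/h\big).
\]
By \eqref{eq:mu}, $\tau^{r+1}/B\le\tau^{r+1-\mu}\le\tau^{r\theta}\le h^r$. Multiplying by $\tau/B$, we obtain
\[
\sup_i|\omega(ih)|\le C\big\{h^r+(\varepsilon+\tau/h)A\big\}.
\]

\emph{Step 5: conclusion.} Insert this bound in \eqref{eq:A}. If $\Gamma$ is fixed large enough and $n$ is large, the term in $A$ can be absorbed, and $A\le Ch^r$. Moreover, $h=\Gamma^2\tau_{k+1}^\theta<\Gamma^2\delta_n^\theta$. The second part of \eqref{eq:A} now gives
\[
\sup_{I_f}|g''|=|a|\,\|\psi''\|_{\infty,I_f}\le Ch^{r-2}\le C\Gamma^{2(r-2)}\rho_n .
\]
For a larger constant $C'$ and large $n$, no pair in $\Theta_1(f^\star,C'\rho_n)$ can therefore satisfy \eqref{eq:close}. By Lemma \ref{lem:est}, the power tends to one uniformly over this set.
\end{proof}

\end{document}
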